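\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tX}{\tilde X}
\newcommand{\tU}{\tilde U}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{Sharp Limits of Certifiably Robust Interpretation\\ via In-Distribution Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Certified defenses for interpretation maps guarantee that most of the top-$k$ attributions survive an $\ell_d$-norm attack. We determine how large this guarantee can be, over all interpretation methods and all networks, when the data satisfy Gaussian isoperimetry at scale $\sigma$. Let $p$ be the top-$k$ overlap between the interpretations of two independent images. We prove three results. First, for $2\le d\le\infty$, every method is driven to near-chance overlap by an attack of size $O(\sigma k^{1/d}/\sqrt{\ln(1/p)})$. The attacked image has exactly the data distribution, and its expected interpretation is almost unrelated to the original image. Second, this rate is optimal, as is its counterpart for $1\le d<2$. For $d\ge2$ we also find the optimal cost of changing a small fraction of the top-$k$ set. Third, for Gaussian or uniform data, a black-box attack attains the rate in time polynomial in the dimension and in $k$. For $d\le 2$ the same holds for any Lipschitz generator, given the latent vector.
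\end{abstract}
\begin{keyword}
Interpretation, Robustness, Isoperimetry, Optimal Transport, Black-Box Attacks
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

An interpretation map tells a user which pixels were responsible for a prediction~\cite{simonyan}. Small perturbations can rearrange such a map without affecting the prediction~\cite{ghorbani,dombrowski}. Levine et al.~\cite{levine} responded with certificates for the $k$ most important pixels under $\ell_2$-norm attacks. Liu et al.~\cite{liu} asked for protection against $\ell_d$-norm attacks with $d\ge3$, and proposed to aggregate noisy rankings by voting. These works analyze particular defenses. They leave open whether a better noise, voting rule or network could remove the problem.

\medskip\noindent{\bf A Motivating Example.}
Consider the skin lesion task discussed in~\cite{liu}, and fix one diagnosis. Suppose that the classes are far apart and the classifier is perfectly robust. The lesion appears at different positions in different images, so a useful interpretation must vary within the class. It may vary gradually, however, one pixel at a time. An attacker who pushes an image across a single decision boundary gains almost nothing. To mislead the doctor, the attacker has to cross a constant fraction of $k$ boundaries at once, and the defender chooses their shapes. We therefore study the following question.

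\medskip
\textbf{How large an $\ell_d$-norm attack can any informative top-$k$ interpretation withstand?}

\medskip\noindent{\bf Our main theoretical result} answers it up to constants for isoperimetric data. Let the images have $n$ pixels and isoperimetric scale $\sigma$ (Definition~\ref{def:iso}). Let $p$ be the expected top-$k$ overlap of two independent images. The answer is
\begin{equation}\label{eq:R}
R_d=\frac{\sigma\,\kappa_d}{\theta(p)},\qquad
\theta(p)=\sqrt{\ln(e^2/p)},\qquad
\kappa_d=\begin{cases}k^{1/d},&2\le d\le\infty,\\ n^{1/d-1/2}\,k^{1/2},&1\le d\le2.\end{cases}
\end{equation}
For every interpretation method, a single attack of size $O(R_d)$, in all norms simultaneously, brings the overlap within any fixed margin of $p$ (Theorem~\ref{thm:law}). Conversely, a simple method is certifiably robust at size $\Omega(R_d)$ (Theorem~\ref{thm:sharp}). For comparison, two independent samples from $\mathcal N(0,\sigma^2I_n)$ are at $\ell_d$ distance at least of order $\sigma n^{1/d}$.

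\medskip\noindent{\bf Algorithmically,} our \emph{Round-and-Resample} attack (Algorithm~\ref{alg:rr}) attains this size in polynomial time for data given by a Lipschitz generator (Theorem~\ref{thm:efficient}). It sees only the top-$k$ sets returned on its queries, and it assumes no smoothness or stability of the interpretation.

\medskip\noindent{\bf Related Works.}
Attacks and certificates for top-$k$ overlap have been studied for saliency maps~\cite{ghorbani,levine,liu} and for features of mechanistic interpretations~\cite{ladner}.\footnote{We do not use the dimension-free guarantee stated for $d>2$ in~\cite[Theorem~3(i)]{liu}. Its proof computes the KL divergence for one coordinate. The divergence adds over coordinates, so an evenly spread perturbation of size $L$ gives $\Omega(n^{1-2/d}L^2/\sigma^2)$.} The known barriers for randomized smoothing~\cite{yang} concern that technique only. Other impossibility theorems for attributions concern recourse~\cite{fokkema} or collinear features~\cite{caraker}, and do not give an attack radius.

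The closest results are for classifiers, which are the case $k=1$. Concentration of measure makes adversarial examples inevitable~\cite{fawzi,shafahi,mdm}, and Fawzi et al.~\cite{fawzi} showed that the radius decays roughly like $1/\sqrt{\ln K}$ with $K$ balanced classes. Polynomial-time versions were proved by Etesami et al.~\cite{emm} for product spaces and by Beigi et al.~\cite{beigi} for Gaussians in $\ell_2$. For models with many outputs, Mao et al.~\cite{mao} predicted a square-root gain in robustness from a first-order analysis.

One can also regard the whole top-$k$ set as a label. For Gaussian data, Talagrand's inequality~\cite{talagrand} then gives an $\ell_2$ attack of size $\sigma\sqrt{2k\ln(en/k)}$. When $p\approx k/n$, this exceeds $R_d$ by a factor of order $k^{1/2-1/d}\ln(en/k)$ for $d\ge2$. Moreover, the running time in~\cite{beigi} is polynomial in the inverse probability of the target label, which can be $\binom nk$.

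Our proofs borrow several ideas. Theorem~\ref{thm:dual} uses a barycentric transport cost~\cite{grst,gj}, a regularization of Lasry--Lions type~\cite{ll}, and Minty's monotonicity argument~\cite{minty}. Squared-sine weights were used for rounding by Kindler et al.~\cite{korw}. Adaptive control of Gaussian increments comes from stochastic localization~\cite{eldan} and discrepancy theory~\cite{lm}.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm, and Lipschitz constants refer to it unless stated otherwise. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letters $c,C,C_0,C_1$ denote positive absolute constants. All maps are Borel.

\medskip\noindent{\bf Interpretation Methods.}
A \emph{top-$k$ interpreter} assigns to each $x\in\R^n$ a $k$-element set $S(x)\subseteq[N]$ of features. For pixel attributions $N=n$, but $N$ is arbitrary. The interpreter may use fresh randomness on each call, as the method of~\cite{liu} does. Its \emph{mean map} is $m(x)=\E\,\one_{S(x)}\in[0,1]^N$, so that $\sum_i m(x)_i=k$ and $\|m(x)\|^2\le k$.

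\medskip\noindent{\bf Measure of Interpretation Robustness.}
The overlap of two $k$-sets is $V(S,S')=|S\cap S'|/k$.

\begin{definition}[$\beta$-Top-$k$ Robustness~\cite{liu}]
A deterministic interpreter is $\beta$-top-$k$ robust at $x$ to $\ell_d$ attacks of size $L$ if $V(S(x),S(\tilde x))\ge\beta$ whenever $\|x-\tilde x\|_d\le L$.
\end{definition}

A constant interpreter is perfectly robust, so we need to measure how much $S$ depends on the image. Let $X,X'$ be independent samples from the data distribution $\mu$, and let $\bar m=\E\,m(X)$. The \emph{chance overlap} is
\[
p=\E\,V(S(X),S(X'))=\|\bar m\|^2/k .
\]

\begin{definition}[Isoperimetric Data]\label{def:iso}
The distribution $\mu$ is $\sigma$-isoperimetric if, for every Borel set $A$ and every $r>0$,
\[
\mu\{x:\operatorname{dist}(x,A)\le r\}\ge\Phi\big(\Phi^{-1}(\mu(A))+r/\sigma\big).
\]
\end{definition}

The standard Gaussian is $1$-isoperimetric~\cite{borell}. Hence its image under any $\sigma$-Lipschitz map is $\sigma$-isoperimetric. This covers the uniform distribution on $[0,1]^n$ and the Lipschitz generative models of~\cite{fawzi}.

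\medskip\noindent{\bf Interpretation Attacks.}
All attacks that we construct have the following form.

\begin{definition}[In-Distribution Attack]
An in-distribution attack is a pair $(X,\tX)$ in which both $X$ and $\tX$ have law $\mu$. With $\Delta=\tX-X$, its size, expected overlap and residual signal are
\[
\size_d=\big(\E\|\Delta\|_d^d\big)^{1/d},\quad
\bar V=\frac{\E\ip{m(X)}{m(\tX)}}{k},\quad
\eta=\frac{\E\big\|\E[m(\tX)\mid X]-\bar m\big\|^2}{k}.
\]
For $d=\infty$, the size is the essential supremum of $\|\Delta\|_\infty$.
\end{definition}

No test applied to $\tX$ alone can detect such an attack. The intended $\mu$ is the distribution of one class. The attack then preserves the true label and the accuracy of every classifier, and it changes a prediction with probability at most twice the error rate. We pass between norms using
\begin{equation}\label{eq:norms}
\|\Delta\|_d^d\le\|\Delta\|_\infty^{d-2}\|\Delta\|^2\ \ (2\le d<\infty),\qquad
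\|\Delta\|_d\le n^{1/d-1/2}\|\Delta\|\ \ (d\le2).
\end{equation}

\begin{lemma}[Residual signal $\to$ overlap and accuracy]\label{lem:signal}
Every in-distribution attack satisfies:
\begin{enumerate}
\item[(i)] $\bar V\le p+\sqrt\eta$;
\item[(ii)] $2(1-\bar V)\ge1-p-\eta$;
\item[(iii)] for any annotation $O(x)\subseteq[N]$ with $|O(x)|\le K$,
\[
\Big|\,\E|S(\tX)\cap O(X)|-\E|S(X')\cap O(X)|\,\Big|\le\sqrt{kK\eta}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h=\E[m(\tX)\mid X]$. Then $\E h=\bar m$, $\E\|h\|^2=k(p+\eta)$ and $k\bar V=\E\ip{m(X)}{h}$. Claims (i) and (iii) follow from Cauchy--Schwarz applied to $\E\ip{m(X)}{h-\bar m}$ and $\E\ip{\one_{O(X)}}{h-\bar m}$. Claim (ii) follows from $2\ip{m(X)}{h}\le k+\|h\|^2$.
\end{proof}

Thus, when $\eta$ is small, the attacked map locates an object of $O(k)$ pixels about as well as the map of an unrelated image does.

\medskip\noindent{\bf Intuition of the Proof.}
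A duality argument shows that an interpreter which resists in-distribution attacks is close to a Lipschitz map. Every coordinate of that map is itself Lipschitz. Isoperimetry can therefore be applied to one feature at a time, and the approximation errors add up. We never have to analyze how the $k$ decision boundaries interact. A rounding step keeps the attack inside a small cube, which gives the bounds for $d>2$.

\section{The Round-and-Resample Method}\label{sec:method}

\begin{definition}[Cosine Rounding]
Fix $s>0$. Let $\chi(t)=\cos(\pi t/2s)$ for $|t|\le s$, and $\chi(t)=0$ otherwise. The cosine rounding of $x\in\R^n$ is the random point $W\in s\mathbb Z^n$ with
\[
\Pr[W=w]=\rho_w(x)=\prod_{j=1}^n\chi(x_j-w_j)^2 .
\]
\end{definition}

These probabilities sum to one because $\cos^2+\sin^2=1$, and $\|W-x\|_\infty\le s$.

\begin{lemma}\label{lem:round}
For any numbers $b_w\in[0,1]$, the function $x\mapsto\sum_w\rho_w(x)b_w$ is $(\pi/2s)$-Lipschitz.
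\end{lemma}
\begin{proof}
The curve $e(t)=(\chi(t-w))_{w\in s\mathbb Z}$ consists of nonnegative unit vectors, and it is continuous and piecewise smooth with speed $\pi/2s$. So $c_j=\ip{e(x_j)}{e(x'_j)}$ lies in $[0,1]$, and $2-2c_j\le(\pi/2s)^2(x_j-x_j')^2$. Therefore
\[
\big\|\sqrt{\rho(x)}-\sqrt{\rho(x')}\big\|^2=2-2\prod_jc_j\le\sum_j(2-2c_j)\le(\pi/2s)^2\|x-x'\|^2 .
\]
By Cauchy--Schwarz, the total variation distance between $\rho(x)$ and $\rho(x')$ is at most $\|\sqrt{\rho(x)}-\sqrt{\rho(x')}\|$.
\end{proof}

For the algorithm, let $X=\cG(Z)$ with $Z\sim\mathcal N(0,I_D)$, and let $W$ be the cosine rounding of $Z$. Given $W=w$, the coordinates of $Z$ are independent, with densities proportional to $\varphi(z)\chi(z-w_j)^2$. Let $\cT_w$ be the coordinatewise increasing map that sends $\mathcal N(0,I_D)$ to this conditional law.

Algorithm~\ref{alg:rr} rebuilds its input from small Gaussian increments. In each round it finds the features whose membership in the top-$k$ set is still uncertain. It refreshes the increment only in the directions that affect those features.

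\begin{algorithm}[ht]
\caption{Round-and-Resample}\label{alg:rr}
{\bf Inputs:} latent vector $Z$, oracles for $S$ and $\cG$, grid step $s$, threshold $\alpha$, rate $\tau\le1/2$, and integers $T,Q$. Put $r_t=(1-\tau)^t$. All vectors $\zeta_j,g_t'$ below are fresh standard Gaussians in $\R^D$.
\begin{enumerate}
\item Draw the cosine rounding $W$ of $Z$. Set $U=\cT_W^{-1}(Z)$ and $S'=S\circ\cG\circ\cT_W$.
\item Draw standard Gaussians $g_1,\dots,g_{T+1}$ conditioned on
$U=\sum_{t\le T}\sqrt{\tau r_{t-1}}\,g_t+\sqrt{r_T}\,g_{T+1}$. Set $U_0=0$.
\item For $t=1,\dots,T$:
\begin{enumerate}
\item Query $B_j=\one_{S'(U_{t-1}+\sqrt{r_{t-1}}\zeta_j)}$ for $j\le Q$. Set $\hat M=\frac1Q\sum_jB_j$ and $\hat K=\frac1Q\sum_jB_j\zeta_j^{\top}$.
\item Select the features $i$ with $2\alpha\le\hat M_i\le1-2\alpha$. Let $P_t$ be the orthogonal projection onto the span of their rows in $\hat K$.
\item Set $\tilde g_t=(I-P_t)g_t+P_tg_t'$ and $U_t=U_{t-1}+\sqrt{\tau r_{t-1}}\,\tilde g_t$.
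\end{enumerate}
\item Set $\tU=U_T+\sqrt{r_T}\,g'_{T+1}$.
\item {\bf Output} $\tX=\cG(\tilde Z)$, where $\tilde Z=\cT_W(\tU)$.
\end{enumerate}
\end{algorithm}

The coefficients $c_t$ in Step~2 satisfy $\sum_t c_t^2=1$. To perform that step, draw independent standard Gaussians $g_t^0$ and put $g_t=g_t^0+c_t(U-\sum_lc_lg_l^0)$. We count real arithmetic, random sampling, oracle calls, and evaluation of the one-dimensional maps in $\cT_w^{\pm1}$ as unit operations.

\section{Limits of Certifiable Robustness}\label{sec:main}

Section~\ref{sec:exist} proves that the attacks exist for every isoperimetric distribution. Section~\ref{sec:eff} analyzes Algorithm~\ref{alg:rr}.

\subsection{Every Interpreter Admits an Attack}\label{sec:exist}

The first two theorems do not assume isoperimetry.

\begin{theorem}[Distance from Lipschitz maps $\to$ attack]\label{thm:dual}
Let $\mu$ have bounded support, let $m:\R^n\to[0,1]^N$, and let $\Lambda,\xi>0$. There are an in-distribution attack and a $\Lambda$-Lipschitz map $F:\R^n\to[0,1]^N$ such that
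\begin{equation}\label{eq:dual}
\E\big\|\E[m(\tX)\mid X]\big\|^2+\Lambda^2\,\E\|\Delta\|^2\le\E\|m(X)\|^2-\E\|m(X)-F(X)\|^2+\xi .
\end{equation}
\end{theorem}
\begin{proof}
First suppose that $\mu$ has finitely many atoms $x_j$, with masses $\mu_j>0$ and values $m_j=m(x_j)$. For a probability vector $\nu$ on the atoms, write $m_\nu=\sum_l\nu_lm_l$ and $x_\nu=\sum_l\nu_lx_l$. An attack is a family of probability vectors $\nu^j$ with $\sum_j\mu_j\nu^j=\mu$. The left side of \eqref{eq:dual} is the convex quadratic function
\[
J=\sum_j\mu_j\Big(\|m_{\nu^j}\|^2+\Lambda^2\sum_l\nu^j_l\|x_j-x_l\|^2\Big).
\]
The constraints are linear and feasible. Lagrange duality therefore gives multipliers $y_l$ for the constraint $\sum_j\mu_j\nu^j=\mu$ such that
\begin{equation}\label{eq:lagrange}
\min J=\sum_j\mu_j\Big(y_j+\min_\nu\Psi(x_j,\nu)\Big),
\end{equation}
where $\Psi(x,\nu)=\|m_\nu\|^2+\sum_l\nu_l(\Lambda^2\|x-x_l\|^2-y_l)$.

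For every $x\in\R^n$, let $\nu(x)$ minimize $\Psi(x,\nu)+\Lambda^2\|x-x_\nu\|^2$ over probability vectors. Put $F(x)=m_{\nu(x)}$ and $z(x)=x_{\nu(x)}$. The partial derivatives of this objective at $\nu(x)$ are
\[
\gamma_l(x)=2\ip{F(x)}{m_l}+2\Lambda^2\ip{z(x)-x}{x_l}+\Lambda^2\|x-x_l\|^2-y_l .
\]
Optimality means that
\begin{equation}\label{eq:opt}
\sum_l\big(\nu'_l-\nu_l(x)\big)\gamma_l(x)\ge0\quad\text{for every probability vector }\nu'.
\end{equation}
Apply \eqref{eq:opt} at $x$ with $\nu'=\nu(x')$, and at $x'$ with $\nu'=\nu(x)$, and add the results. Terms that depend only on $l$, or only on the base point, cancel. With $u=z(x)-z(x')$ we obtain
\[
\|F(x)-F(x')\|^2\le\Lambda^2\big(2\ip{x-x'}{u}-\|u\|^2\big)\le\Lambda^2\|x-x'\|^2 .
\]
So $F$ is $\Lambda$-Lipschitz. Next apply \eqref{eq:opt} at $x_j$, with $\nu'$ the point mass at $j$. After rearranging,
\begin{align*}
y_j+\Psi(x_j,\nu(x_j))&\le2\ip{F(x_j)}{m_j}-\|F(x_j)\|^2-2\Lambda^2\|z(x_j)-x_j\|^2\\
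&\le\|m_j\|^2-\|m_j-F(x_j)\|^2 .
\end{align*}
Together with \eqref{eq:lagrange}, this proves \eqref{eq:dual} with $\xi=0$.

For general $\mu$, partition its support into finitely many Borel cells, on each of which both $x$ and $m(x)$ vary by at most $\xi'$. Move the mass of each cell to one of its points, and apply the finite case. Lift the resulting attack by drawing the pair of cells, and then drawing $X$ and $\tX$ independently from $\mu$ conditioned on their cells. Each term of \eqref{eq:dual} changes by $O(\xi')$, with a constant that depends only on $N$, $\Lambda$ and the diameter of the support. Take $\xi'$ small enough.
\end{proof}

For an interpreter $S$ and $s>0$, define
\[
\Gamma_s=\inf\big\{\E\|\one_{S(X)}-G(X)\|^2:\ \text{every coordinate of $G$ is $(3/s)$-Lipschitz}\big\}.
\]
This is a sum of $N$ separate scalar approximation problems.

\begin{theorem}[Rounding $\to$ attack in all norms]\label{thm:local}
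For every $\mu$, every top-$k$ interpreter and all $s,\xi>0$, there is an in-distribution attack with
\[
\|\Delta\|_\infty\le2s\qquad\text{and}\qquad k\eta+s^{-2}\,\E\|\Delta\|^2\le k(1-p)-\Gamma_s+\xi .
\]
\end{theorem}
\begin{proof}
Let $W$ be the cosine rounding of $X$. For each $w$ of positive probability, apply Theorem~\ref{thm:dual} with $\Lambda=1/s$ to the law of $X$ given $W=w$. This gives a conditional attack and a map $F^w$. Put $F^w=0$ for the remaining $w$. The mixture of the conditional attacks is in-distribution. It has $\|\Delta\|_\infty\le2s$, since $X$ and $\tX$ both lie in $W+[-s,s]^n$.

Let $G(x)=\sum_w\rho_w(x)F^w(x)$. By Lemma~\ref{lem:round}, each coordinate of $G$ has Lipschitz constant at most $1/s+\pi/2s<3/s$. Jensen's inequality gives
\[
\E\big\|\E[m(\tX)\mid X,W]\big\|^2\ge k(p+\eta),\qquad
\E\|m(X)-F^W(X)\|^2\ge\E\|m(X)-G(X)\|^2 .
\]
Averaging \eqref{eq:dual} over $W$ therefore yields
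\[
k(p+\eta)+s^{-2}\,\E\|\Delta\|^2\le\E\big[2\ip{m(X)}{G(X)}-\|G(X)\|^2\big]+\xi .
\]
The expectation on the right equals $k-\E\|\one_{S(X)}-G(X)\|^2\le k-\Gamma_s$.
\end{proof}

\begin{theorem}[Isoperimetry $\to$ distance from Lipschitz maps]\label{thm:iso}
If $\mu$ is $\sigma$-isoperimetric and $p<1$, then
\[
\Gamma_s>k(1-p)\,\psi\big(s\theta(p)/\sigma\big),\qquad\text{where }\psi(\omega)=\big(1+C_1/\sqrt\omega\big)^{-2}.
\]
\end{theorem}
\begin{proof}
Put $\lambda=3\sigma/s$, and fix $0<r<1/(2\lambda)$. Consider a feature $i$ with frequency $a=\bar m_i\in(0,1)$. Let $B$ be the indicator of $i\in S(X)$, and let $G_i$ be $(3/s)$-Lipschitz.

We first reduce to one dimension. Let $q(z)=\inf\{y:\Pr[G_i(X)\le y]\ge\Phi(z)\}$. Then $q$ is nondecreasing, and $q(\zeta)$ has the law of $G_i(X)$ for $\zeta\sim\mathcal N(0,1)$. Applying Definition~\ref{def:iso} to the set $\{G_i\le q(z)\}$ shows that $q(z+u)\le q(z)+\lambda u$ for $u>0$. Let $z_0=\Phi^{-1}(1-a)$. Among events of probability $a$, the integral of $G_i(X)$ is largest on its upper tail. Hence
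\[
\E(B-G_i(X))^2\ge\E\big(\one\{\zeta\ge z_0\}-q(\zeta)\big)^2\ge a_-u_-^2+a_+u_+^2 ,
\]
where $a_-$ and $a_+$ are the Gaussian masses of $[z_0-r,z_0)$ and $[z_0,z_0+r]$, and
\[
u_-=(q(z_0)-\lambda r)_+,\qquad u_+=(1-q(z_0)-\lambda r)_+ .
\]
Since $u_-+u_+\ge1-2\lambda r$, Cauchy--Schwarz gives
\[
\E(B-G_i(X))^2\ge\frac{(1-2\lambda r)^2}{1/a_-+1/a_+}.
\]

Let $I(a)=\varphi(z_0)$. The Gaussian tail is log-concave, so $a_+\ge a(1-e^{-rI(a)/a})$. Using $1/(1-e^{-y})\le1+1/y$, and arguing in the same way for $a_-$, we get
\[
\frac1{a_+}\le\frac1a+\frac1{rI(a)},\qquad\frac1{a_-}\le\frac1{1-a}+\frac1{rI(a)} .
\]
The function $I$ is positive and continuous on $(0,1)$, is symmetric about $1/2$, and satisfies $I(a)\sim a\sqrt{2\ln(1/a)}$ as $a\to0$. So $C_0=\sup_a2a(1-a)\theta(a)/I(a)$ is finite, and
\begin{equation}\label{eq:onefeature}
\E(B-G_i(X))^2\ge(1-2\lambda r)^2\,\frac{a(1-a)}{1+C_0/(r\theta(a))}.
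\end{equation}

We now sum over the features with $\bar m_i>0$. On $(0,1]$, the function $1/\theta$ is increasing and has second derivative $(3-2\theta^2)/(4a^2\theta^5)<0$. Thus $(1-a)/\theta(a)$ is concave. Under the probability weights $\bar m_i/k$, the mean of $\bar m_i$ is $p$. Therefore
\[
\sum_i\bar m_i(1-\bar m_i)=k(1-p),\qquad
\sum_i\frac{\bar m_i(1-\bar m_i)}{\theta(\bar m_i)}\le\frac{k(1-p)}{\theta(p)} .
\]
By \eqref{eq:onefeature} and the convexity of $y\mapsto1/(1+y)$,
\[
\Gamma_s\ge k(1-p)\,\frac{(1-2\lambda r)^2}{1+C_0/(r\theta(p))}.
\]
Finally, put $\omega=s\theta(p)/\sigma$ and choose $r$ so that $2\lambda r=1/(2+\sqrt\omega)$. The reciprocal of the last fraction is
\[
\Big(1+\frac1{1+\sqrt\omega}\Big)^2\Big(1+\frac{6C_0}{\sqrt\omega}+\frac{12C_0}{\omega}\Big)
\le1+\frac{3+24C_0}{\sqrt\omega}+\frac{48C_0}{\omega}.
\]
This is strictly less than $1/\psi(\omega)$ when $C_1=2+12C_0$.
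\end{proof}

We can now prove the main result. Recall $R_d$ from \eqref{eq:R}.

\begin{theorem}[Law of Top-$k$ Robustness]\label{thm:law}
Let $\mu$ be $\sigma$-isoperimetric, and let $S$ be any top-$k$ interpreter with chance overlap $p<1$.
\begin{enumerate}
\item[(i)] For every $\delta\in(0,1)$, there is an in-distribution attack with
\[
\eta\le\delta,\qquad\bar V\le p+\sqrt\delta,\qquad\size_d\le C\delta^{-2}R_d\quad\text{for all }d\in[1,\infty].
\]
\item[(ii)] Let $S$ be deterministic, $d\in[1,\infty]$ and $\beta,\delta\in(0,1)$. Any Borel set of inputs at which $S$ is $\beta$-top-$k$ robust to $\ell_d$ attacks of size $C\delta^{-2}R_d$ has probability at most $(p+2\sqrt\delta)/\beta$.
\item[(iii)] If $p\le1/2$ and $0<\varepsilon\le1/16$, there is an in-distribution attack with
\[
\bar V\le1-\varepsilon,\qquad\size_d\le C\varepsilon^{1+1/d}R_d\quad\text{for all }d\in[2,\infty].
\]
\end{enumerate}
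\end{theorem}
\begin{proof}
Let $\omega>0$ and $s=\omega\sigma/\theta(p)$. The inequality in Theorem~\ref{thm:iso} is strict, so it absorbs a small enough $\xi$ in Theorem~\ref{thm:local}. We obtain an attack with
\begin{equation}\label{eq:master}
\|\Delta\|_\infty\le2s,\qquad\eta+\frac{\E\|\Delta\|^2}{ks^2}\le(1-p)\big(1-\psi(\omega)\big).
\end{equation}

(i) Take $\omega=4C_1^2/\delta^2$, so that $1-\psi(\omega)\le2C_1/\sqrt\omega=\delta$. Then $\eta\le\delta$ and $\E\|\Delta\|^2\le\delta ks^2$. By \eqref{eq:norms}, $\size_d\le2s\kappa_d=8C_1^2\delta^{-2}R_d$. Lemma~\ref{lem:signal}(i) bounds $\bar V$.

(ii) Use the same attack. With probability at least $1-\delta$ we have $\|\Delta\|^2\le ks^2$, and then $\|\Delta\|_d\le2s\kappa_d$. On this event, robustness at $X$ forces $V(S(X),S(\tX))\ge\beta$. By Markov's inequality, the robust set has probability at most $\delta+(p+\sqrt\delta)/\beta\le(p+2\sqrt\delta)/\beta$.

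(iii) Take $\omega=16C_1^2\varepsilon\le C_1^2$, so that $\psi(\omega)\ge\omega/(4C_1^2)=4\varepsilon$. Put $\varepsilon'=1-\bar V$. Lemma~\ref{lem:signal}(ii) and \eqref{eq:master} give
\[
2\varepsilon'\ge(1-p)\psi(\omega)+\frac{\E\|\Delta\|^2}{ks^2}\ge2\varepsilon+\frac{\E\|\Delta\|^2}{ks^2}.
\]
Launch this attack with probability $\varepsilon/\varepsilon'\le1$, independently of $X$, and otherwise leave $X$ unchanged. The new attack is in-distribution, with $\bar V\le1-\varepsilon$ and $\E\|\Delta\|^2\le2\varepsilon ks^2$. By \eqref{eq:norms}, its size is at most $2s(\varepsilon k)^{1/d}=32C_1^2\varepsilon^{1+1/d}R_d$.
\end{proof}

Table~\ref{tab:law} collects these rates. Section~\ref{sec:sharp} shows that each of them is attained.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Attack norm&Size to reach near-chance overlap&Size to lose overlap $\varepsilon$\\\midrule
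$1\le d<2$&$\sigma n^{1/d-1/2}\sqrt k/\theta(p)$&not determined here\\
$2\le d<\infty$&$\sigma k^{1/d}/\theta(p)$&$\sigma\varepsilon(\varepsilon k)^{1/d}/\theta(p)$\\
$d=\infty$&$\sigma/\theta(p)$&$\sigma\varepsilon/\theta(p)$\\\bottomrule
\end{tabular}
\caption{Attack size needed against the most robust interpreter. In the middle column, the constants depend only on the margin above chance. In the last column, they are absolute.}\label{tab:law}
\end{table}

\subsection{Computational Efficiency of the Attack}\label{sec:eff}

The convex program in Theorem~\ref{thm:dual} has exponential size. Steps 2--4 of Algorithm~\ref{alg:rr} replace it. Their guarantee is the following theorem, which is proved in \ref{app:resample}.

\begin{theorem}[Noise sensitivity $\to$ efficient attack]\label{thm:resample}
Let $U\sim\mathcal N(0,I_D)$, and let $S'$ be any top-$k$ interpreter on $\R^D$, with mean map $m'$. Put $\bar m'=\E\,m'(U)$ and $v=k-\|\bar m'\|^2$. For $\delta,\xi\in(0,1)$, set $\alpha=\delta/16$. There are values of $\tau^{-1},T,Q$, polynomially bounded in $D,k,1/\delta,1/\xi$ and depending on nothing else, for which Steps 2--4 produce $\tU\sim\mathcal N(0,I_D)$ with
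\[
\E\|\tU-U\|^2\le\frac{35v}{\delta}+\xi,\qquad
\E\big\|\E[m'(\tU)\mid U]-\bar m'\big\|^2\le\delta v+\xi .
\]
\end{theorem}

This has a consequence that needs no assumption on natural images. Fix any clean image $x_0$ known to the attacker, and let $X=x_0+\sigma U$ be a noisy capture of it. A second capture is at distance about $\sigma\sqrt{2n}$ from $X$, and it replaces $v\le k$ of the top-$k$ pixels on average. Take $\delta=1/2$ and apply Lemma~\ref{lem:signal}(ii). The attack replaces at least $v/4-\xi/2$ pixels on average, with $\ell_2$ size at most $\sigma\sqrt{70v+\xi}$. For classifiers, a comparison of this kind between random and adversarial noise was proved in~\cite{fmf} under a curvature assumption.

\begin{theorem}[Efficient Attack of Optimal Size]\label{thm:efficient}
Let $d\in[1,\infty]$ and $X=\cG(Z)$, where $Z\sim\mathcal N(0,I_D)$ and $\cG$ is $\sigma$-Lipschitz for the $\ell_{\max\{d,2\}}$ norm on both sides. Let $S$ be any top-$k$ interpreter with chance overlap $p<1$. Given $Z$, $p$ and $\delta\in(0,1)$, Algorithm~\ref{alg:rr} with suitable parameters runs in time $\operatorname{poly}(D,k,1/\delta)$ and produces an in-distribution attack with
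\[
\eta\le\delta,\qquad\bar V\le p+\sqrt\delta,\qquad\size_d\le C\delta^{-5/2}R_d .
\]
\end{theorem}

For $\mathcal N(0,\sigma^2I_n)$ and for the uniform distribution on $[0,1]^n$, the generator acts coordinatewise and is invertible. There the attacker needs only $X$, and one run serves all $d$.

\begin{proof}
Let $\delta'=\delta/3$ and $s=4C_1^2/(\delta'^2\theta(p))$. Run Steps 2--4 with both accuracy parameters equal to $\delta'$. Given $W$, both $U$ and $\tU$ are standard Gaussian. So $(\tilde Z,W)$ has the law of $(Z,W)$, and the attack is in-distribution. Put $m^w=\E[m(X)\mid W=w]$ and
\[
\bar v=k-\E\|m^W\|^2=\E\|\one_{S(X)}-m^W\|^2 .
\]
By Lemma~\ref{lem:round}, the coordinates of $G(z)=\sum_w\rho_w(z)m^w$ are $(3/s)$-Lipschitz. Apply Jensen's inequality, and then Theorem~\ref{thm:iso} to $S\circ\cG$ under the standard Gaussian:
\[
\bar v\ge\E\|\one_{S(X)}-G(Z)\|^2\ge k(1-p)(1-\delta').
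\]
Since $X$ is a function of $(U,W)$, Theorem~\ref{thm:resample} applied conditionally on $W$ gives
\[
k(p+\eta)\le\E\big\|\E[m(\tX)\mid U,W]\big\|^2\le(k-\bar v)+\delta'\bar v+\delta' .
\]
Hence $\eta\le(1-p)(1-(1-\delta')^2)+\delta'\le\delta$, and Lemma~\ref{lem:signal}(i) bounds $\bar V$.

For the size, we use Caffarelli's contraction theorem~\cite{caffarelli} in one dimension. It states that if a density $e^{-f}$ on an interval has $f''\ge\gamma>0$, then the increasing map from $\mathcal N(0,1)$ to it is $\gamma^{-1/2}$-Lipschitz. Our conditional densities have $f''\ge\pi^2/(2s^2)\ge4/s^2$, so $\cT_w$ is $(s/2)$-Lipschitz. Therefore
\[
\E\|\tilde Z-Z\|^2\le\frac{s^2}4\Big(\frac{35k}{\delta'}+1\Big)\le\frac{27ks^2}{\delta},\qquad\|\tilde Z-Z\|_\infty\le2s .
\]
The size bound follows from \eqref{eq:norms} and the Lipschitz property of $\cG$.
\end{proof}

\section{A Matching Certified Interpreter}\label{sec:sharp}

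We now show that the rates in Table~\ref{tab:law} cannot be improved, even by attackers who may leave the data distribution. For $d\ge2$, the interpreter is Simple Gradient applied to a max-pooling layer.

\begin{theorem}[Margins $\to$ optimal robustness]\label{thm:sharp}
Let $2k/n\le p\le1/2$, $d\in[1,\infty]$ and $\mu=\mathcal N(0,\sigma^2I_n)$. There is a deterministic top-$k$ interpreter, with chance overlap in $(p/2,p]$, for which the following hold for every $\varepsilon\in(0,1)$ and $L=\varepsilon^{1+1/d}R_d/64$.
\begin{enumerate}
\item[(i)] With probability at least $1/2$, it is $(1-\varepsilon)$-top-$k$ robust at $X$ to $\ell_d$ attacks of size $L$.
\item[(ii)] Every attack with $\bar V\le1-\varepsilon$, in-distribution or not, has $\size_d\ge L$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $b$ be the power of two in $[1/p,2/p)$. Choose $k$ disjoint blocks $x^{(1)},\dots,x^{(k)}$ of $q=b\lfloor n/(kb)\rfloor\ge n/(2k)$ pixels each. Fix orthonormal vectors $u_1,\dots,u_b\in\R^q$. For $d\ge2$, take standard basis vectors. For $d<2$, take vectors with entries $\pm q^{-1/2}$, obtained by repeating the columns of a Hadamard matrix of order $b$. In both cases $|\ip{u_i}{y}|\le\|y\|_d/A$ for all $y$, where $A=q^{(1/d-1/2)_+}$. Note that $Ak^{1/d}\ge\kappa_d/\sqrt2$.

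In block $j$, the interpreter selects the pixel whose index $i\le b$ maximizes the score $\ip{u_i}{x^{(j)}}$, breaking ties by index. The scores of $X$ are independent $\mathcal N(0,\sigma^2)$ variables, so the chance overlap is $1/b$.

Let $\gamma_j$ be the gap between the two largest scores in block $j$, and let $M$ be the maximum of $b$ independent standard normals. For $t>0$,
\[
\Pr[\gamma_j>\sigma t]=b\int\varphi(y+t)\Phi(y)^{b-1}\,dy=\E\,e^{-tM-t^2/2}\ge1-t\sqrt{2\ln b}-\frac{t^2}2,
\]
because $\E M\le\sqrt{2\ln b}$. Call block $j$ \emph{weak} if $\gamma_j\le\sigma\varepsilon/(8\theta(p))$, and \emph{strong} otherwise. Since $\ln b\le\theta(p)^2$ and $\theta(p)^2\ge2$, a block is weak with probability at most $\varepsilon/4$. Changing the selection in a strong block requires
\[
\|\Delta^{(j)}\|_d\ge A\gamma_j/2>L_0,\qquad\text{where }L_0=\frac{A\sigma\varepsilon}{16\,\theta(p)} .
\]

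With probability at least $1/2$, at most $\varepsilon k/2$ blocks are weak. In that case, a perturbation that lowers the overlap below $1-\varepsilon$ changes more than $\varepsilon k/2$ strong blocks. Its norm then exceeds $L_0(\varepsilon k/2)^{1/d}\ge L$. This proves (i). An attack with $\bar V\le1-\varepsilon$ changes at least $3\varepsilon k/4$ strong blocks in expectation. Its size is at least $L_0(3\varepsilon k/4)^{1/d}\ge L$, which proves (ii).
\end{proof}

The certificate in (i) is checked by counting the weak blocks. Combining the two bounds answers the question of Section~\ref{sec:intro}.

\begin{corollary}[Optimal Certified Size]
Let $\beta\in(0,1)$, $2k/n\le p\le\beta/4$ and $d\in[1,\infty]$. Consider all $\sigma$-isoperimetric distributions on $\R^n$ and all deterministic top-$k$ interpreters with chance overlap at most $p$. Let $L^*$ be the supremum of the $\ell_d$ attack sizes at which one of them is $\beta$-top-$k$ robust with probability at least $1/2$. Then
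\[
c\,(1-\beta)^2R_d\le L^*\le C\beta^{-4}R_d .
\]
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:sharp}(i). For the upper bound, take $\sqrt\delta=\beta/9$ in Theorem~\ref{thm:law}(ii). The robust set then has probability at most $1/4+2/9<1/2$. A smaller chance overlap only decreases $R_d$.
\end{proof}

\section{Conclusions}

For isoperimetric data, we determined the largest $\ell_d$-norm attack that an informative top-$k$ interpretation can withstand, for every $d\in[1,\infty]$. The limit holds for all networks and all defenses, and it is met by attacks that preserve the data distribution. For Gaussian and uniform data, these attacks take polynomial time.

Three limitations remain. The scale $\sigma$ of real images may be large, as is known from the study of classifiers~\cite{pal}. Theorem~\ref{thm:local} and the noisy-capture consequence of Theorem~\ref{thm:resample} still apply in that case. We did not optimize the dependence on $\delta$. Finally, our efficient attack needs a generator and its latent vector, and we do not know whether isoperimetry alone suffices to compute an in-distribution attack.

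\begin{thebibliography}{99}\small
\bibitem{simonyan} K. Simonyan, A. Vedaldi, A. Zisserman. Deep inside convolutional networks: Visualising image classification models and saliency maps. arXiv:1312.6034, 2013.
\bibitem{ghorbani} A. Ghorbani, A. Abid, J. Zou. Interpretation of neural networks is fragile. AAAI, 2019.
\bibitem{dombrowski} A.-K. Dombrowski et al. Explanations can be manipulated and geometry is to blame. NeurIPS, 2019.
\bibitem{levine} A. Levine, S. Singla, S. Feizi. Certifiably robust interpretation in deep learning. arXiv:1905.12105, 2019.
\bibitem{liu} A. Liu, X. Chen, S. Liu, L. Xia, C. Gan. Certifiably robust interpretation via R\'enyi differential privacy. arXiv:2107.01561, 2021.
\bibitem{ladner} T. Ladner, M. Althoff. The misery of mechanistic interpretability: A formal perspective. arXiv:2609.15533, 2026.
\bibitem{yang} G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, J. Li. Randomized smoothing of all shapes and sizes. ICML, 2020.
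\bibitem{fokkema} H. Fokkema, R. de Heide, T. van Erven. Attribution-based explanations that provide recourse cannot be robust. JMLR 24, 2023.
\bibitem{caraker} D. Caraker, B. Arnold, D. Rhoads. The attribution impossibility: No feature ranking is faithful, stable, and complete under collinearity. arXiv:2605.21492, 2026.
\bibitem{fawzi} A. Fawzi, H. Fawzi, O. Fawzi. Adversarial vulnerability for any classifier. NeurIPS, 2018.
\bibitem{shafahi} A. Shafahi, W. R. Huang, C. Studer, S. Feizi, T. Goldstein. Are adversarial examples inevitable? ICLR, 2019.
\bibitem{mdm} S. Mahloujifar, D. Diochnos, M. Mahmoody. The curse of concentration in robust learning. AAAI, 2019.
\bibitem{emm} O. Etesami, S. Mahloujifar, M. Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. SODA, 2020.
\bibitem{beigi} S. Beigi, O. Etesami, M. Mahmoody, A. Najafi. New algorithmic directions in optimal transport and applications for product spaces. ISAAC, 2025. arXiv:2509.21502.
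\bibitem{mao} C. Mao et al. Multitask learning strengthens adversarial robustness. ECCV, 2020.
\bibitem{talagrand} M. Talagrand. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. 6, 1996.
\bibitem{grst} N. Gozlan, C. Roberto, P.-M. Samson, P. Tetali. Kantorovich duality for general transport costs and applications. J. Funct. Anal. 273, 2017.
\bibitem{gj} N. Gozlan, N. Juillet. On a mixture of Brenier and Strassen theorems. Proc. London Math. Soc. 120, 2020.
\bibitem{ll} J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. Israel J. Math. 55, 1986.
\bibitem{minty} G. Minty. Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 1962.
\bibitem{korw} G. Kindler, R. O'Donnell, A. Rao, A. Wigderson. Spherical cubes and rounding in high dimensions. FOCS, 2008.
\bibitem{eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal. 23, 2013.
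\bibitem{lm} S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. SIAM J. Comput. 44, 2015.
\bibitem{borell} C. Borell. The Brunn--Minkowski inequality in Gauss space. Invent. Math. 30, 1975.
\bibitem{fmf} A. Fawzi, S.-M. Moosavi-Dezfooli, P. Frossard. Robustness of classifiers: From adversarial to random noise. NeurIPS, 2016.
\bibitem{caffarelli} L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. Comm. Math. Phys. 214, 2000.
\bibitem{pal} A. Pal, J. Sulam, R. Vidal. Adversarial examples might be avoidable: The role of data concentration in adversarial robustness. NeurIPS, 2023.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:resample}}\label{app:resample}

Since $U$ is standard Gaussian, the vectors $g_1,\dots,g_{T+1}$ are unconditionally independent standard Gaussians. Let $\cF_t$ be generated by the vectors $g_l,g_l'$ and the queries and answers of all rounds $l\le t$. Let $\cF_t^-$ be generated by $\cF_{t-1}$ and the queries and answers of round $t$. Given $\cF_t^-$, the projection $P_t$ is fixed and $\tilde g_t$ is standard Gaussian. So the $\tilde g_t$ are independent standard Gaussians, and $\tU\sim\mathcal N(0,I_D)$.

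Let $M_t=\E[m'(\tU)\mid\cF_t]$. This is a martingale in $[0,1]^N$ with $M_0=\bar m'$. Write $Y_t=M_t-M_{t-1}$ and $a_i=\bar m_i'$, so that $v=\sum_ia_i(1-a_i)$. We establish four claims and then choose the parameters.

\medskip\noindent$(i)$ \emph{Each increment is almost linear.}
Condition on $\cF_t^-$, and put $f(y)=m'(U_{t-1}+\sqrt{r_{t-1}}\,y)$. Then $\|f\|^2\le k$. With $\zeta$ standard Gaussian,
\[
M_{t-1}=\E_\zeta f(\zeta),\qquad M_t=f_\tau(\tilde g_t),\qquad f_\tau(y)=\E_\zeta f(\sqrt\tau\,y+\sqrt{1-\tau}\,\zeta).
\]
Passing from $f$ to $f_\tau$ multiplies the Hermite component of degree $j$ by $\tau^{j/2}$. With $K_t=\E_\zeta[f(\zeta)\zeta^\top]$, this gives
\begin{equation}\label{eq:hermite}
Y_t=\sqrt\tau\,K_t\tilde g_t+H_t,\qquad\E[\|H_t\|^2\mid\cF_t^-]\le\tau^2k,
\end{equation}
where $H_t$ is conditionally orthogonal to all affine functions of $\tilde g_t$. By Bessel's inequality, the rows of $K_t$ satisfy
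\begin{equation}\label{eq:rows}
\|K_{t,i}\|^2\le1,\qquad\tau\|K_{t,i}\|^2\le\E[Y_{t,i}^2\mid\cF_t^-].
\end{equation}
The derivative of $f_\tau$ in a unit direction $e$ is
\[
\sqrt{\tau/(1-\tau)}\;\E_\zeta\big[f(\sqrt\tau\,y+\sqrt{1-\tau}\,\zeta)\ip{\zeta}{e}\big].
\]
So $f_\tau$ is $\sqrt{2\tau k}$-Lipschitz, and
\begin{equation}\label{eq:fourth}
\E\|Y_t\|^4\le(2\tau k)^2\,\E\|\tilde g_t-\zeta\|^4=16\tau^2k^2D(D+2)\le48\tau^2k^2D^2 .
\end{equation}

\medskip\noindent$(ii)$ \emph{Few directions are refreshed.}
In round $t$, the estimates $\hat M$ and $\hat K$ are unbiased for $M_{t-1}$ and $K_t$, with
\[
\E\|\hat M-M_{t-1}\|^2\le k/Q,\qquad\E\|\hat K-K_t\|_F^2\le kD/Q .
\]
Call feature $i$ \emph{misestimated} if $|\hat M_i-M_{t-1,i}|>\alpha$. The expected number of such features is at most $k/(Q\alpha^2)$. Every other selected feature has $M_{t-1,i}\in[\alpha,1-\alpha]$. By Jensen's inequality, $\sum_i\E[M_{t-1,i}(1-M_{t-1,i})]\le v$. Hence
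\[
\E\operatorname{rank}P_t\le\frac{v}{\alpha(1-\alpha)}+\frac{k}{Q\alpha^2}.
\]
The terms of
\[
\tU-U=\sum_{t\le T}\sqrt{\tau r_{t-1}}\,P_t(g_t'-g_t)+\sqrt{r_T}\,(g'_{T+1}-g_{T+1})
\]
are martingale differences. Using $\sum_t\tau r_{t-1}\le1$ and $\alpha=\delta/16$, we get
\begin{equation}\label{eq:cost}
\E\|\tU-U\|^2\le\frac{35v}\delta+\frac{2k}{Q\alpha^2}+2Dr_T .
\end{equation}

\medskip\noindent$(iii)$ \emph{Nearly decided features accumulate little variance.}
Let $E_{t,i}$ be the event that $M_{t-1,i}\le3\alpha$ or $M_{t-1,i}\ge1-3\alpha$. We claim that
\begin{equation}\label{eq:occupation}
\sum_{t,i}\E\big[\one_{E_{t,i}}Y_{t,i}^2\big]\le16\alpha v+96\,T\tau^2k^2D^2/\alpha^2 .
\end{equation}
Let $\phi(y)=y^2$ on $[0,4\alpha]$, and $\phi(y)=8\alpha y-16\alpha^2$ on $[4\alpha,1]$. This function is convex, with $\phi(0)=0$ and slopes in $[0,8\alpha]$. For $y,y+u\in[0,1]$, the quantity $\phi(y+u)-\phi(y)-\phi'(y)u$ is nonnegative. If $y\le3\alpha$, it is at least $\min\{u^2,\alpha^2\}\ge u^2-u^4/\alpha^2$. Apply this with $y=M_{t-1,i}$ and $u=Y_{t,i}$, take expectations and sum over $t$. The linear terms vanish, so
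\[
\sum_t\E\big[\one\{M_{t-1,i}\le3\alpha\}Y_{t,i}^2\big]\le\E\phi(M_{T,i})-\phi(a_i)+\alpha^{-2}\sum_t\E Y_{t,i}^4 .
\]
By convexity, $\E\phi(M_{T,i})\le a_i\phi(1)$. Moreover,
\[
a_i\phi(1)-\phi(a_i)\le a_i\big(\phi(1)-\phi(a_i)\big)\le8\alpha\,a_i(1-a_i).
\]
The same argument applies to the martingale $1-M_{t,i}$. Summing over $i$ and using \eqref{eq:fourth} proves \eqref{eq:occupation}.

\medskip\noindent$(iv)$ \emph{The original input predicts little of the output.}
The vector $g'_{T+1}$ is fresh, so $\E[m'(\tU)\mid U]=\E[M_T\mid U]$. By \eqref{eq:hermite},
\[
M_T-\bar m'=\sum_t\sqrt\tau\,K_tP_tg_t'+\sum_t\big(\sqrt\tau\,K_t(I-P_t)\tilde g_t+H_t\big).
\]
The first sum has conditional mean zero given $U$, because $g_t'$ is independent of $(U,K_t,P_t)$. The terms of the second sum are martingale differences, and the two parts of each term are orthogonal. By Jensen's inequality,
\begin{equation}\label{eq:predict}
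\E\big\|\E[m'(\tU)\mid U]-\bar m'\big\|^2\le\sum_t\tau\,\E\|K_t(I-P_t)\|_F^2+T\tau^2k .
\end{equation}
We split the rows of $K_t(I-P_t)$ into three groups.
\begin{itemize}
\item A selected feature has $\hat K_i(I-P_t)=0$. These rows contribute at most $\E\|\hat K-K_t\|_F^2\le kD/Q$ to $\E\|K_t(I-P_t)\|_F^2$.
\item Unselected misestimated features contribute at most $k/(Q\alpha^2)$, by \eqref{eq:rows}.
\item Every remaining feature satisfies $E_{t,i}$. By \eqref{eq:rows}, the total contribution of these rows to \eqref{eq:predict} is at most the left side of \eqref{eq:occupation}.
\end{itemize}
Since $16\alpha=\delta$, the right side of \eqref{eq:predict} is at most
\begin{equation}\label{eq:final}
\delta v+T\tau\Big(\frac{kD+k\alpha^{-2}}Q+\tau k+\frac{96\tau k^2D^2}{\alpha^2}\Big).
\end{equation}

\medskip\noindent\emph{Choice of parameters.}
Take $T=\lceil\tau^{-1}\ln(4D/\xi)\rceil$. Then $2Dr_T\le\xi/2$ and $T\tau\le1+\ln(4D/\xi)$. Now take
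\[
Q=\tau^{-1}=\Big\lceil100\,k^2D^2\alpha^{-2}\xi^{-1}\big(1+\ln(4D/\xi)\big)\Big\rceil .
\]
The error terms in \eqref{eq:cost} then total at most $\xi$, and so do those in \eqref{eq:final}. Each round involves at most $kQ$ nonzero rows, so the number of operations is polynomial in $D,k,1/\delta,1/\xi$ and does not depend on $N$. \qed

\end{document}
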